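# Hyperspectral super-resolution under spectral variability: polynomial-time LL1 unmixing of tight scenes by multiplying spectral bands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study joint super-resolution and blind unmixing under the LL1 model, when the endmembers of the two observed images are unrelated. We show that new spectral bands can be computed from the multispectral ones by solving linear equations, and that this reveals the abundance maps. The method applies to *tight* scenes, whose spatial factors attain equality in Sylvester's rank inequality. For $R$ materials of rank $L$ on an $I\times J$ grid, tightness is typical if $RL\le\max(I,J)$, and up to $RL=I+J-1$ if the abundances sum to one. For generic noiseless tight scenes with $L\ge2$, $R\ge3$ and spatial factors of ranks $a,b>L$, we prove that the maps are uniquely recovered, in polynomial time, from $O(RL/\min(a,b))$ bands. This order is optimal. With sum-to-one abundances and $a,b\ge RL/2$, nineteen bands suffice for all such $R$, and eight suffice for $R\ge56$. The super-resolution image follows under a rank condition on the hyperspectral image.**

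***Index Terms*—Hyperspectral super-resolution, spectral variability, blind unmixing, block-term decomposition, overcomplete tensors.**

## I. Introduction

### A. Background

Hyperspectral super-resolution combines a hyperspectral image (HSI), which has few pixels, with a multispectral image (MSI), which has few bands. The goal is a super-resolution image (SRI) that is finely sampled in all dimensions. The LL1 model assumes that each material has a low-rank abundance map. It was applied to unmixing in [2] and to fusion in, e.g., [3].

Prévost *et al.* [1] allowed the spectra to change between the two acquisitions. They proved that the SRI and the mixing factors remain generically unique under a Kruskal-type condition from [5]. Their iterative algorithms have no recovery guarantee, however, and their algebraic initialization needs both spatial factors to have full column rank $N=RL$.

Larger images do not always remove this difficulty. If the abundances sum to one, as in [2], [4], the ranks of the two factors add up to at most $N+1$, whatever the image size. Such scenes are always overcomplete, and they form a null set on which the generic theorems of [1], [3], [5] are silent.

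The closest algorithms are those developed and surveyed by Domanov and De Lathauwer [6, Table 1.1]. They either need a spatial factor of rank at least $N-L+1$, or use minors of order $L+1$ and at least $R$ bands. The first requirement fails for every sum-to-one scene whose factor ranks exceed $L$. The second has a cost exponential in $L$. When one factor has full column rank, [6] allows few bands, with better constants than ours, but subject to a rank condition that must be verified for each format.

More is known for $L=1$. Polynomial-time algorithms exist for generic tensors with one factor of full column rank and $N$ at most a constant times the product of the other dimensions [7]. They also exist for generic tensors with $N\le4I/3$ and $I=J$ [8], and under Kruskal's condition [10]. Given enough slices, Koszul–Young flattenings reach $N\le(1-\epsilon)(I+J)$ for generic factors, at a cost exponential in $1/\epsilon$ [9]. None of these guarantees covers sum-to-one scenes with $N=I+J-1$.

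In this paper, we give a polynomial-time algorithm for a class of scenes that reaches this size. From bands $\sum_rg_rS_r$ and $\sum_rh_rS_r$, it computes the unobserved band $\sum_rg_rh_rS_r$ without knowing $g$, $h$ or the maps $S_r$. The maps are then the primitive idempotents of this product. The number of bands needed is optimal up to an absolute constant.

Completing unknown moments before an eigenvalue computation is an idea from [11], [12], and is related to the commuting extensions of [8]. Our linear system resembles the tangent equations of commuting matrices studied in [13]. What is new is that tightness makes the completion linear, and that few bands make its solution unique.

Section II presents the model. Section III contains the recoverability analysis, and Section IV the algorithm. Two genericity lemmas are proved in the appendices.

### B. Definitions and notations

All matrices are real. The symbols $\otimes$, $\boxtimes$ and $\boxdot$ denote the outer, Kronecker and entry-wise products. We write $\mathbb 1$ for an all-ones vector, $\mathrm{Id}$ for an identity matrix, and $X^\dagger$ for the pseudo-inverse. The column and row spaces of $X$ are $\operatorname{col}X$ and $\operatorname{row}X$. As in [8], [9], running times refer to exact arithmetic with eigendecomposition as a primitive.

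### C. Block-term decomposition with ranks $(L,L,1)$

An LL1 decomposition has the form $\sum_{r=1}^RS_r\otimes c_r$, where $S_r=A_rB_r^{\mathsf T}$, $A_r\in\mathbb R^{I\times L}$ and $B_r\in\mathbb R^{J\times L}$. We put $N=RL$, $A=[A_1,\dots,A_R]$ and $B=[B_1,\dots,B_R]$. Every frontal slice has the form

$$T(g)=\sum_rg_rS_r=AD(g)B^{\mathsf T},\qquad D(g)=\operatorname{diag}(g)\boxtimes\mathrm{Id}_L,\quad g\in\mathbb R^R.$$

## II. Proposed model

### A. Degradation model

We use the noiseless model of [1]. The SRI is $\mathcal Z=\sum_rS_r\otimes c_r$, and we observe

$$\mathcal Y_H=\sum_r(P_1S_rP_2^{\mathsf T})\otimes c_r,\qquad \mathcal Y_M=\sum_rS_r\otimes\tilde c_{M,r}.\tag{1}$$

The matrices $P_1\in\mathbb R^{I_H\times I}$ and $P_2\in\mathbb R^{J_H\times J}$ are known, with $I_H<I$ and $J_H<J$. Because of spectral variability, the signatures $C=[c_r]\in\mathbb R^{K\times R}$ and $\tilde C_M=[\tilde c_{M,r}]\in\mathbb R^{K_M\times R}$ are unrelated unknowns.

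### B. The total abundance map

The matrix $E=\sum_rS_r=AB^{\mathsf T}$, assumed nonzero, is known in two settings.

* **Sum-to-one.** We impose $E=\mathbb 1\mathbb 1^{\mathsf T}$ and put $m=K_M+1$.
* **Free scaling**, as in [1]. We impose $\tilde C_M\ge0$ and put $m=K_M$. The true signatures are nonzero, and we scale each term so that $\mathbb 1^{\mathsf T}\tilde c_{M,r}=1$. Then $E$ is the sum of the MSI bands.

In both settings, knowing the MSI amounts to knowing $m$ slices

$$G_k=T(g_k),\qquad 0\le k<m,\qquad g_0=\mathbb 1,$$

where $g_1,\dots,g_{m-1}$ are rows of $\tilde C_M$.

The *joint problem* is to find $R$ maps of rank at most $L$, together with $C$ and $\tilde C_M$, that satisfy (1) and the constraint of the setting. Uniqueness is understood up to permutation, and also up to scaling in the second setting.

### C. Tight scenes

Let $a,b,e$ be the ranks of $A,B,E$. Sylvester's inequality states that $a+b\le N+e$.

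**Definition II.1.** *The pair $(A,B)$ is **tight** if $a+b=N+e$.*

**Proposition II.2.** *If $N\le\max(I,J)$, almost every pair is tight. If $E$ is a fixed matrix of rank $e$ and $e\le N\le I+J-e$, the tight pairs are open and dense in $\{(A,B):AB^{\mathsf T}=E\}$.*

*Proof.* If $B$ has full column rank, then $e=a$ and the pair is tight. The same holds with $A$ and $B$ exchanged, which gives the first claim.

For the second, openness follows from lower semicontinuity of the rank. A pair that is not tight has $a+b<I+J$, say $a<I$. Moreover,

$$\dim(\operatorname{row}A\cap\ker B)=a-e<N-b=\dim\ker B.$$

Choose $z\in\ker B\setminus\operatorname{row}A$ and $x\notin\operatorname{col}A$. Replacing $A$ by $A+\varepsilon xz^{\mathsf T}$ raises its rank and preserves $E$. We repeat until the pair is tight. □

Tightness is compatible with positive abundances that sum to one. Let $a\le I$, $b\le J$, $a+b=N+1$ and $w=\mathbb 1/\sqrt N$. Choose $A',B'$ of ranks $a-1,b-1$, with row spaces orthogonal to each other and to $w$, and with $\mathbb 1$ outside their column spaces. For small $\varepsilon\neq0$, the pair $(\mathbb 1w^{\mathsf T}+\varepsilon A',\ \mathbb 1w^{\mathsf T}+\varepsilon B')$ is an example with ranks $a,b$.

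**Definition II.3.** *Fix any tight pair $(A^0,B^0)$. A property holds **generically** if it holds for*

$$A=A^0H,\qquad B=B^0H^{-\mathsf T},$$

*for Lebesgue-almost every $H\in GL_N$ and $g_1,\dots,g_{m-1}\in\mathbb R^R$.*

Thus $E$, $\operatorname{col}A$ and $\operatorname{col}B$ stay fixed and need not be generic. In the free-scaling setting with $N\le\max(I,J)$, Fubini's theorem turns such a statement into an almost sure one for absolutely continuous factors, as in [1].

## III. Recoverability analysis

Put

$$a_0=\min(a,b,\lceil N/2\rceil),\qquad b_0=N+1-a_0.$$

For tight sum-to-one scenes, these are simply $\min(a,b)$ and $\max(a,b)$.

**Theorem III.1.** *Let the scene be tight and follow (1). Assume one of the following.*

*(i) $L\ge2$, $R\ge3$, $\min(a,b)>L$ and $m\ge R$.*

*(ii) For some integer $t$ with $1\le t\le a_0/L$, the number $n=\lceil R/t\rceil$ satisfies $m\ge n$ and*

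$$\alpha\beta\ge n,\qquad\text{where}\quad\alpha=\Big\lfloor\frac{a_0}{tL}\Big\rfloor-1,\quad\beta=\Big\lfloor\frac{b_0}{tL}\Big\rfloor-1.\tag{2}$$

*Then, generically, the MSI alone uniquely determines the maps $S_r$ and the matrix $\tilde C_M$, and Algorithm 1 computes them in polynomial time. If moreover*

$$\operatorname{rank}(P_1A)\operatorname{rank}(P_2B)\ge R\quad\text{and}\quad P_1EP_2^{\mathsf T}\ne0,\tag{3}$$

*the same holds for $C$ and $\mathcal Z$, given both images.*

**Corollary III.2.** *For a tight scene, the conclusions of Theorem III.1 hold in each of these cases:*

*(a) $L\ge2$, $R\ge3$, $\min(a,b)>L$ and $m\ge10N/a_0$;*

*(b) $R\ge56$, $\min(a,b)\ge N/2$ and $m\ge9$.*

*Proof.* For (a), let $t=\lfloor a_0/(5L)\rfloor$. If $t=0$, then $R<5N/a_0\le m$ and (i) applies. Otherwise $\alpha,\beta\ge4$. Since $N<(\alpha+\beta+4)tL$, we have $n\le\alpha+\beta+4\le\alpha\beta$. Since $a_0<10tL$, we have $R/t<m$. Hence (ii) applies.

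For (b), let $t=\lceil R/9\rceil$. Then $8t\le R$, so $\alpha,\beta\ge3$, while $n\le9$. □

The following converse adapts a standard necessary condition [6, Theorem 2.1] to the coupled problem. It shows that (a) is optimal within a factor of 10 in the sum-to-one setting, and within a factor of 20 in general.

**Proposition III.3.** *Suppose that $C$ and all $A_r,B_r$ have full column rank. If $m<N/\min(a,b)$, the two images do not determine $\mathcal Z$. If the maps are positive, this remains true under non-negativity constraints.*

*Proof.* Say $ma<N$. There is $z\ne0$ with $AD(g_k)z=0$ for all $k<m$. Take a small nonzero $x\in\ker P_2$ and replace $B$ by $B+xz^{\mathsf T}$. Both images and $E$ are unchanged. Each $S_r$ changes by $A_rz_rx^{\mathsf T}$, which is nonzero for some $r$. Hence $\mathcal Z$ changes. □

### A. Multiplying bands

We express all slices in orthonormal bases of $\operatorname{col}A$ and $\operatorname{col}B$, keeping their names. The factors become matrices $U\in\mathbb R^{a\times N}$ and $V\in\mathbb R^{b\times N}$ of full row rank.

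Given a list $G_0,\dots,G_{l-1}$, consider the following linear system in $X_j\in\mathbb R^{b\times b}$ and $Y_i\in\mathbb R^{a\times a}$:

$$M_{ij}:=G_iX_j+Y_iG_j,\qquad M_{ij}=M_{ji},\qquad M_{0j}=G_j\qquad(0\le i,j<l).\tag{4}$$

Its *homogeneous* version has $M_{0j}=0$.

**Lemma III.4.** *If $(U,V)$ is tight and $G_k=T(g_k)$ with $g_0=\mathbb 1$, then (4) has a solution with $M_{ij}=T(g_i\boxdot g_j)$.*

*Proof.* We have $\dim(\ker U\cap\operatorname{row}V)=b-e=N-a$, so $\ker U\subseteq\operatorname{row}V$. Hence

$$\mathrm{Id}=V^{\mathsf T}\Xi+U^\dagger U$$

for some $\Xi$. This is the classical equality case of Sylvester's inequality; cf. [14]. Take $X_j=\Xi D(g_j)V^{\mathsf T}$ and $Y_i=UD(g_i)U^\dagger$. Then $M_{ij}=UD(g_i)D(g_j)V^{\mathsf T}$, which satisfies (4). □

We must now show that (4) allows no other $M$. Call a list *concise* if its columns span $\mathbb R^a$ and its rows span $\mathbb R^b$. Call it *rigid* if it is concise and every homogeneous solution has $M=0$.

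**Lemma III.5.** *For a concise list, the solutions of $M=0$ form the $ab$-dimensional space*

$$X_j=\Gamma G_j,\qquad Y_i=-G_i\Gamma,\qquad\Gamma\in\mathbb R^{b\times a}.\tag{5}$$

*Rigidity is a Zariski-open condition. Any extension of a rigid list of length $l\ge2$ is rigid.*

*Proof.* Stack the $G_i$ vertically into $G^{\rm v}$ and horizontally into $G^{\rm h}$, and do likewise for the unknowns. Then $M=0$ reads $G^{\rm v}X^{\rm h}=-Y^{\rm v}G^{\rm h}$. Since $G^{\rm v}$ is injective and $G^{\rm h}$ is surjective, this is equivalent to (5), with $\Gamma=-(G^{\rm v})^\dagger Y^{\rm v}$.

A concise list is therefore rigid exactly when its homogeneous solution space has dimension at most $ab$. This condition and conciseness are both Zariski-open.

Now take a homogeneous solution for an extension of a rigid list. After subtracting a solution (5), we may assume that $X_j$ and $Y_j$ vanish for $j<l$. For a new index $k$, the equations give

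$$G_iX_k=Y_kG_i\quad(i<l),\qquad G_0X_k=0.$$

For the short list, set $X'_1=X_k$ and $Y'_1=Y_k$, with all other unknowns zero. This is a homogeneous solution, with $M'_{11}=2G_1X_k$ and $M'_{i1}=G_iX_k$ for $i\ne1$. Rigidity gives $G_iX_k=Y_kG_i=0$ for all $i<l$. By conciseness, $X_k$ and $Y_k$ vanish. □

### B. Uniqueness of the product

Split the $N$ columns into $n$ blocks, $U=[U_1,\dots,U_n]$ and $V=[V_1,\dots,V_n]$, of widths $L_1,\dots,L_n$. A block may contain several materials. Put $F_r=U_rV_r^{\mathsf T}$. Let $\Pi_s$ and $\Pi'_s$ be matrices of full row rank with kernels $\operatorname{col}U_s$ and $\operatorname{col}V_s$. We use two conditions.

* $(\mathrm C_{rs})$: $U_r$ and $V_s$ have full column rank, and the matrices $\Pi_rF_k\Pi_s'^{\mathsf T}$, $k\notin\{r,s\}$, are linearly independent. Here $r=s$ is allowed.
* $(\mathrm D_s)$: $U_s$ and $V_s$ have full column rank, and $\sum_{r\ne s}(\Pi_sU_r)\Delta_r(\Pi'_sV_r)^{\mathsf T}=0$ forces every $\Delta_r\in\mathbb R^{L_r\times L_r}$ to vanish.

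**Lemma III.6.** *Let $M_{rs}=F_rX_s+Y_rF_s$ satisfy $M_{rs}=M_{sr}$ and $\sum_rM_{rs}=0$. Then $M=0$ in each of these cases:*

*(i) the $F_r$ are linearly independent, all $M_{rs}$ lie in their span, and all $(\mathrm C_{rs})$ hold;*

*(ii) all $(\mathrm D_s)$ hold.*

*Proof.* (i) We have $\Pi_rM_{rs}\Pi_s'^{\mathsf T}=0$, so $M_{rs}\in\operatorname{span}(F_r,F_s)$. Let $r\ne s$. In the sum $\sum_kM_{ks}=0$, only $M_{rs}$ can involve $F_r$, so its coefficient on $F_r$ is zero. By symmetry, so is its coefficient on $F_s$. The same sum then gives $M_{ss}=0$.

(ii) Fix $s$ and let $r\ne s$. By $(\mathrm D_s)$, the matrices $\bar U_r=\Pi_sU_r$ and $\bar V_r=\Pi'_sV_r$ have full column rank. Symmetry gives two expressions for the same matrix:

$$\Pi_sM_{rs}\Pi_s'^{\mathsf T}=\bar U_r\,(V_r^{\mathsf T}X_s\Pi_s'^{\mathsf T})=(\Pi_sY_sU_r)\,\bar V_r^{\mathsf T}.$$

This matrix therefore has the form $\bar U_r\Delta_r\bar V_r^{\mathsf T}$. Also $\Pi_sM_{ss}\Pi_s'^{\mathsf T}=0$. Summing over $r$ and applying $(\mathrm D_s)$ gives $\Delta_r=0$, hence $\Pi_sY_sU_r=0$.

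It follows that $\Pi_sM_{sr}=0$, so the columns of $M_{sr}$ lie in $\operatorname{col}U_s$. Exchanging $r$ and $s$, they also lie in $\operatorname{col}U_r$. These spaces meet only in $0$, because $\bar U_r$ is injective. Thus $M_{rs}=0$ for $r\neq s$, and again $M_{ss}=0$. □

The next two lemmas are proved in Appendices A and B.

**Lemma III.7.** *Let $U^0\in\mathbb R^{p\times nL}$ and $V^0\in\mathbb R^{q\times nL}$ have full row rank, with $pq\ge n$. For almost every $H$, the pair $(U,V)=(U^0H,V^0H^{-\mathsf T})$ has the following property: if $g\in\mathbb R^n$ and $UD(g)V^{\mathsf T}=0$, then $g$ is constant. In particular, $g=0$ if $UV^{\mathsf T}\ne0$.*

**Lemma III.8.** *In case (i) of Theorem III.1, take one block per material. Then all $(\mathrm C_{rs})$ hold for almost every $H$. In case (ii), take $n=\lceil R/t\rceil$ blocks of at most $t$ materials. Then all $(\mathrm D_s)$ hold for almost every $H$.*

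### C. Proof of Theorem III.1

Since $ab\ge a+b-1\ge N\ge R$, Lemma III.7 shows that the $S_r$ are generically independent. Let $\mathcal S$ be their span.

If $m>R$, we keep only the first $R$ slices. If $m<R$, we define

$$g_l=g_1\boxdot g_{l-1},\qquad G_l=T(g_l),\qquad m\le l<R.$$

Generically, $g_1$ has distinct entries and $g_0,\dots,g_{R-1}$ is a basis of $\mathbb R^R$. Indeed, taking each $g_k$ to be the $k$-th entry-wise power of $g_1$ gives a Vandermonde matrix. Hence $G_0,\dots,G_{R-1}$ is a basis of $\mathcal S$.

*Step 1: the product in case (i).* The whole basis is observed. It is concise, since all $U_r,V_r$ have full column rank. Add to (4) the linear constraints $M_{ij}\in\mathcal S$, which the solution of Lemma III.4 satisfies.

Take the difference of two solutions. Extend $X,Y$ linearly and $M$ bilinearly to $\mathcal S$, and write them in the basis $S_r$. As $G_0=\sum_rS_r$, Lemmas III.6(i) and III.8 give $M=0$. The constrained system therefore determines $M_{ij}=T(g_i\boxdot g_j)$.

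*Step 2: the product in case (ii).* Here $\alpha,\beta\ge1$, which implies $n\ge2$. Choose $H$ as in Lemma III.8, and temporarily let $g_k$ be the indicator of the $k$-th block of materials, for $1\le k<n$. The first $n$ slices are then $E,F_1,\dots,F_{n-1}$, and they form a concise list.

For a homogeneous solution, put $X_n=X_0-\sum_{k=1}^{n-1}X_k$, and define $Y_n$ likewise. The matrices $M_{rs}$, $1\le r,s\le n$, satisfy the hypotheses of Lemma III.6(ii). So this list is rigid.

Rigidity is Zariski-open, so $G_0,\dots,G_{n-1}$ is rigid for generic $(H,g_1,\dots,g_{n-1})$. By Lemma III.5, so is every longer list. By Lemma III.4, solving (4) for $G_0,\dots,G_{l-1}$ yields $G_l=M_{1,l-1}$. We thus compute the whole basis of $\mathcal S$. The constrained system of Step 1 again determines $M_{ij}=T(g_i\boxdot g_j)$.

*Step 3: the maps.* In both cases we now know the linear operator $G_j\mapsto M_{1j}$ on $\mathcal S$. It sends $T(g)$ to $T(g_1\boxdot g)$. Its eigenvalues are the distinct entries of $g_1$, and its eigenvectors are the $S_r$. Their scales are fixed by $\sum_rS_r=E$. The MSI then gives $\tilde C_M$ linearly.

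*Step 4: uniqueness.* Consider another admissible decomposition of the MSI. In the free-scaling setting, discard its terms with zero signature and normalize the others. It then has $R'\le R$ terms, and factors $A',B'$ with $N'\le N$ columns and product $E$.

By conciseness, $\operatorname{col}A'\supseteq\operatorname{col}A$ and $\operatorname{col}B'\supseteq\operatorname{col}B$. Sylvester's inequality gives

$$N+e=a+b\le\operatorname{rank}A'+\operatorname{rank}B'\le N'+e\le N+e.$$

So $(A',B')$ is tight and has the same column spaces. Lemma III.4 therefore applies to it as well.

Since each system in Step 2 determines $M$, induction shows that every $G_l$ is a combination of the maps $S'_r$. Thus $R'=R$ and the $S'_r$ form a basis of $\mathcal S$. Their products solve the constrained system, so they define the same operator in Step 3. The $S'_r$ are then its eigenvectors and sum to $E$. They equal the $S_r$ up to order.

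*Step 5: the SRI.* Under (3), apply Lemma III.7 to $P_1A$ and $P_2B$, written in bases of their column spaces. The matrices $P_1S_rP_2^{\mathsf T}$ are generically independent. Hence (1) determines $C$ linearly, and with it $\mathcal Z$. The running time is bounded in Section IV. □

**Remark III.9.** *The condition $\min(a,b)>L$ cannot be dropped, since otherwise every combination of the maps has rank at most $L$. The rank inequality in (3) is likewise necessary for the degraded maps to be independent.*

**Remark III.10.** *Take a generic sum-to-one scene with $R=16$, $L=10$ and $(a,b)=(I,J)=(80,81)$. Condition (2) holds with $t=2$, so seven bands suffice, although $N=160$. For $L=1$ and $I=J\ge29$, Corollary III.2(b) covers sum-to-one $I\times I\times8$ tensors with $2I-1$ terms. This exceeds the ranks reached in [8], [9], but for a different class of tensors. It does not improve their bounds for unconstrained factors.*

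## IV. Algorithms

### A. Exact recovery

The algorithm needs $R$, but neither $L$ nor the spectral response of the MSI sensor.

---

**Algorithm 1: Band multiplication**

**Input:** $\mathcal Y_H$, $\mathcal Y_M$, $P_1$, $P_2$, $R$. **Output:** $\{S_r\}$, $C$, $\tilde C_M$, $\mathcal Z$.

1. Form the first $\min(m,R)$ slices $G_k$. Compress them to their joint column and row spaces.
2. For $l=m,\dots,R-1$, solve (4) for $G_0,\dots,G_{l-1}$ and set $G_l=M_{1,l-1}$.
3. Solve (4) for $G_0,\dots,G_{R-1}$, together with $M_{ij}=\sum_k\mu_{ijk}G_k$ for unknown scalars $\mu_{ijk}$.
4. Diagonalize $G_j\mapsto\sum_k\mu_{1jk}G_k$. Scale the eigenvectors to sum to $G_0$, and decompress them to obtain the $S_r$.
5. Compute $C$ and $\tilde C_M$ from (1) by least squares, and set $\mathcal Z=\sum_rS_r\otimes c_r$.

---

Steps 2 and 3 solve at most $R$ linear systems. Each has $O(R(a^2+b^2)+R^3)$ unknowns and $O(R^2ab)$ equations. Step 4 diagonalizes one $R\times R$ matrix. Since $RL<I+J$, the total cost is a polynomial of fixed degree in the dimensions of the images.

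If the spectral response $P_3$ is known, we also obtain the degraded variability tensor of [1], namely $\sum_rS_r\otimes(\tilde c_{M,r}-P_3c_r)$.

### B. Small perturbations

For noisy data, suppose that $a$ and $b$ are known. We use the leading singular subspaces in Step 1. In Steps 2 and 3 we use a truncated pseudo-inverse, whose rank is the number of unknowns minus $ab$.

**Proposition IV.1.** *For a generic scene satisfying the assumptions of Theorem III.1, including (3), there are constants $\delta,\kappa>0$, depending on the scene, such that any noise of norm $\eta\le\delta$ changes the output by at most $\kappa\eta$, up to permutation.*

*Proof.* At the noiseless data, each system has a kernel of dimension exactly $ab$, by Lemma III.5 and Section III-C. Hence every truncation occurs at a gap between singular values and is locally smooth. The output does not depend on the orthonormal bases chosen in Step 1, because changing them acts orthogonally on the unknowns and on the equations.

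The eigenvalues in Step 4 are simple, and the least-squares problems in Step 5 have full column rank. The output is therefore a smooth function of the data near the noiseless point. □

## V. Conclusion

For generic tight LL1 scenes, the multispectral bands can be multiplied by solving linear equations. Under the hypotheses of Corollary III.2(a) and condition (3), this gives exact unmixing and super-resolution in polynomial time, under unknown spectral variability, from a number of bands that is optimal up to a constant.

The analysis does not cover scenes that are not tight. The constants are not optimized, and those of Proposition IV.1 are not quantified. The linear systems are large, and we report no numerical experiments.

## Appendix A: Proof of Lemma III.7

Let $F=UV^{\mathsf T}$, which does not depend on $H$. We restrict $H$ to the open set of full measure on which:

* any $p$ columns of $U$ are independent, and so are any $q$ columns of $V$;
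* if $F\ne0$, a fixed nonzero column of $F$ lies outside the span of any $p-1$ columns of $U$.

For $\gamma\in\mathbb R$, write $\nu_\gamma=\operatorname{rank}(D(g)-\gamma\,\mathrm{Id})$.

Suppose first that $UD(g)V^{\mathsf T}=0$ and $\nu_\gamma<\min(p,q)$ for some $\gamma$. Then

$$-\gamma F=U(D(g)-\gamma\,\mathrm{Id})V^{\mathsf T}.$$

The right side has rank $\nu_\gamma$, and its columns lie in the span of $\nu_\gamma$ columns of $U$. This forces $\gamma F=0$ and then $\nu_\gamma=0$. So $g$ is constant.

The unit vectors $g$ with $\nu_\gamma\ge\min(p,q)$ for all $\gamma$ form an open subset of the sphere. We claim that $f(H,g)=UD(g)V^{\mathsf T}$ is a submersion there.

Write $D=D(g)$. The derivative of $f$ along $H(\mathrm{Id}+\varepsilon\Theta)$ is $U(\Theta D-D\Theta)V^{\mathsf T}$. If $\Phi\ne0$ is orthogonal to all these derivatives, then the nonzero matrix $W=U^{\mathsf T}\Phi V$ commutes with $D$. Take an entry $W_{ij}\ne0$, so that $D_{ii}=D_{jj}=:\gamma$.

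Column $j$ of $W$ is a nonzero vector of $\operatorname{row}U$ with at least $\nu_\gamma$ zero entries, so $\nu_\gamma<p$. Row $i$ similarly gives $\nu_\gamma<q$. This contradiction proves the claim.

The zero set of $f$ is thus a manifold of dimension $(nL)^2+n-1-pq<(nL)^2$, or is empty. Its projection to the variable $H$ has measure zero. □

## Appendix B: Proof of Lemma III.8

By symmetry, assume $a\le b$. Then $a_0\le a$ and $a_0\le b_0\le b$.

### A. Reduction to one example

Each condition is invariant under invertible row operations on $U$ and $V$. Each is also Zariski-open. For instance, when $U_s,V_s$ have full column rank, $(\mathrm D_s)$ says that the map

$$(\Delta,X,Y)\mapsto\sum_{r\ne s}U_r\Delta_rV_r^{\mathsf T}+U_sX+YV_s^{\mathsf T}$$

has its largest possible rank, $\sum_{r\ne s}L_r^2+L_s(a+b-L_s)$. The case of $(\mathrm C_{rs})$ is analogous.

The pairs with ranks $(a,b,e)$ form one orbit under row operations and the action of $H$. Indeed, these ranks fix the dimensions of $\ker U$, of $\operatorname{row}V$ and of their intersection.

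Every pair with $\operatorname{rank}(UV^{\mathsf T})\le e$ lies in the closure of this orbit. While the product has rank less than $e$, Sylvester's inequality shows that some factor lacks full row rank. A small rank-one update raises the rank of that factor, and raises the rank of the product by at most one. Once the product has rank $e$, we apply Proposition II.2 with $(I,J)=(a,b)$.

It therefore suffices to find, for each condition separately, one pair that satisfies it and has a product of rank one. The factors may have at most $a_0$ and $b_0$ rows, since we can pad them with zero rows.

### B. Bordering

Let $\bar U\in\mathbb R^{p\times N'}$ and $\bar V\in\mathbb R^{q\times N'}$ have full row rank and a product of rank one. Then $\ker\bar V\cap\operatorname{row}\bar U$ has dimension $p-1$. Hence the inner product between $\ker\bar V$ and $\ker\bar U$ has rank $N'-p-q+1$.

If this rank is at least $L_s$, there are $W_1,W_2\in\mathbb R^{L_s\times N'}$ with

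$$\bar VW_1^{\mathsf T}=0,\qquad\bar UW_2^{\mathsf T}=0,\qquad W_1W_2^{\mathsf T}=-\mathrm{Id}.$$

Placing block $s$ first, set

$$U=\begin{bmatrix}\mathrm{Id}&W_1\\0&\bar U\end{bmatrix},\qquad V=\begin{bmatrix}\mathrm{Id}&W_2\\0&\bar V\end{bmatrix}.\tag{6}$$

This pair has a product of rank one. Applying $\Pi_s$ and $\Pi'_s$ to its other blocks returns $\bar U$ and $\bar V$.

### C. Case (i)

Put $p=a_0-L$ and $q=b_0-L$. Both are positive and $p+q=(R-2)L+1$. Hence $pq\ge(R-2)L\ge R-1$.

For $(\mathrm C_{ss})$, Lemma III.7 gives a pair $(\bar U,\bar V)$ with $R-1$ blocks, a product of rank one, and independent matrices $\bar U_k\bar V_k^{\mathsf T}$. Here $N'-p-q+1=L$, so (6) applies.

For $(\mathrm C_{rs})$ with $r\ne s$, take such a pair with $R-2$ blocks. Placing blocks $r$ and $s$ first, use

$$U=\begin{bmatrix}\mathrm{Id}&0&0\\0&0&\bar U\end{bmatrix},\qquad V=\begin{bmatrix}0&\mathrm{Id}&0\\0&0&\bar V\end{bmatrix}.$$

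### D. Case (ii)

Fix $s$ and put $\Lambda=tL$. We have $N+1\ge(\alpha+\beta+2)\Lambda$, so the other blocks contain $N'=N-L_s\ge(\alpha+\beta)\Lambda$ columns.

Deal these columns cyclically, block after block, into $\Lambda$ layers. Each layer receives at most one column of each block. Its size $n_\ell$ satisfies

$$\alpha+\beta\le n_\ell\le n-1<\alpha\beta.$$

For each layer choose $U^\ell\in\mathbb R^{\alpha\times n_\ell}$ and $V^\ell\in\mathbb R^{\beta\times n_\ell}$ of full row rank. We take their product to have rank one for $\ell=1$ and to be zero otherwise. Apply an independent generic matrix $H$ to each layer, and put $\bar U=\bigoplus_\ell U^\ell$ and $\bar V=\bigoplus_\ell V^\ell$.

Consider $\phi_0(\Delta)=\bar U\Delta\bar V^{\mathsf T}$, where $\Delta$ is block diagonal with respect to the original blocks. The $(\ell,\ell')$ part of $\phi_0(\Delta)$ is

$$\sum_r\delta_r^{\ell\ell'}\,u_r^\ell\,(v_r^{\ell'})^{\mathsf T}.\tag{7}$$

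Here $r$ runs over the blocks that meet both layers, and $u_r^\ell$, $v_r^{\ell'}$ are the corresponding columns of $U^\ell$, $V^{\ell'}$. Each free entry $\delta_r^{\ell\ell'}$ of $\Delta$ occurs in exactly one such sum.

For $\ell\ne\ell'$, the sum involves fewer than $\alpha\beta$ generic rank-one matrices. They are independent and span a proper subspace $\mathcal E_{\ell\ell'}$ of $\mathbb R^{\alpha\times\beta}$. For $\ell=\ell'$, Lemma III.7 applies with blocks of width one. Therefore

$$\ker\phi_0=\Big\{\bigoplus_\ell\lambda_\ell\,\mathrm{Id}_{n_\ell}\ :\ \lambda_1=0\Big\}.$$

We remove this kernel by a perturbation. Choose $\Theta$ such that $U^1\Theta_{1\ell}(V^\ell)^{\mathsf T}\notin\mathcal E_{1\ell}$ for every $\ell>1$, and replace the pair by

$$\big(\bar U(\mathrm{Id}+\varepsilon\Theta),\ \bar V(\mathrm{Id}+\varepsilon\Theta)^{-\mathsf T}\big).$$

The product is unchanged, and $\phi_0$ becomes $\phi_\varepsilon=\phi_0+\varepsilon\phi_1+O(\varepsilon^2)$, where $\phi_1(\Delta)=\bar U(\Theta\Delta-\Delta\Theta)\bar V^{\mathsf T}$.

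Suppose that $\phi_\varepsilon$ had a unit kernel vector along a sequence of nonzero $\varepsilon\to0$. A limit point $\Delta\ne0$ would satisfy $\phi_0(\Delta)=0$ and $\phi_1(\Delta)\in\operatorname{im}\phi_0$. The $(1,\ell)$ part of $\phi_1(\Delta)$ is $\lambda_\ell U^1\Theta_{1\ell}(V^\ell)^{\mathsf T}$, and by (7) it must lie in $\mathcal E_{1\ell}$. Hence every $\lambda_\ell$ vanishes, a contradiction.

So $\phi_\varepsilon$ is injective for small $\varepsilon\ne0$. The perturbed factors have $p=\alpha\Lambda$ and $q=\beta\Lambda$ rows, and

$$N'-p-q+1\ge2\Lambda-L_s\ge L_s.$$

Formula (6) now gives a pair with at most $a_0$ and $b_0$ rows that satisfies $(\mathrm D_s)$. □
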